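# Strong NP-Hardness of Speed Scaling with a Sleep State for Unit Jobs with Rational Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *speed scaling with a sleep state*, one processor must complete preemptive jobs between their arrival times and deadlines with minimum energy. Running at speed $s$ takes power $P(s)$, where $P$ is convex and $P(0)>0$. Sleeping is free, but each wake-up costs $C>0$. Kumar and Shannigrahi proved weak NP-hardness for fixed $C$ and fixed $P$ with $P''>0$, using jobs of different volumes.

We prove that the problem is *strongly* NP-hard, even for jobs of *unit volume*, whenever $P$ is not affine between zero and the critical speed. Here $P$ and $C$ are fixed and polynomial-time computable, and times are fractions whose numerators and denominators are written in unary. Two algorithms show the limits of this result. If $P$ is affine up to the critical speed, and that speed and $C/P(0)$ are rational, the problem is solvable in polynomial time. If all times and volumes are integers, it can be solved exactly with pseudo-polynomially many arithmetic operations and evaluations of $P$.

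## 1 Introduction

We consider a processor that is either active or asleep. While active at speed $s\ge0$, it uses power $P(s)>0$, where $P$ is continuous and convex. An active processor that runs no job has speed zero. A sleeping processor does no work and uses no power, but each maximal sleep interval costs $C>0$. As usual, we assume that $P(s)/s$ attains its minimum. The smallest minimizer $s^*$ is the *critical speed*.

Job $j$ has a rational volume $v_j$, which must be processed in a window $[r_j,d_j)$ with rational endpoints. Preemption is allowed. The first arrival is at time $0$ and the last deadline is $T$. Following [2], the processor is active before $0$ and after $T$, and only the energy for $[0,T]$ is counted. Schedules have finitely many changes of job, speed and state. The decision problem asks for a feasible schedule of energy at most a given budget $E$.

Irani et al. [7] introduced the problem. Albers and Antoniadis [1] proved NP-hardness with a power function that depends on the instance. Kumar and Shannigrahi [8] extended this to fixed $C$ and fixed $P$ with $P''>0$. Both reductions use unequal volumes and numbers of exponential size or precision. Antoniadis et al. [2] later gave a fully polynomial-time approximation scheme (FPTAS). Exact polynomial algorithms are known for agreeable deadlines [3] and for a fixed-speed processor [4, 5]. Bidlingmaier [6] recently proved strong NP-hardness for a different problem, with an unbounded number of fixed-speed processors. To our knowledge, [8] remains the strongest hardness result for the problem considered here.

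In this paper we strengthen that result in three ways: the hardness is strong, all volumes are equal, and $P$ need not be smooth or strictly convex.

Call $(P,C)$ *polynomial-time computable* if $C$, $s^*$, and $P(s)$ for rational $s$ in any fixed bounded interval can be approximated within $2^{-q}$ in time polynomial in $q$ and the length of $s$. The reduction of [8] treats such quantities as exact real numbers. Without this assumption, our reduction still works given an oracle for the approximations.

**Theorem 1.** *Fix a polynomial-time computable pair $(P,C)$ such that $P$ is not affine on $[0,s^*]$. The decision problem is NP-hard even when*

- *every job has volume $1$,*
- *any two windows are nested or disjoint, and*
- *the arrival times, deadlines and budget are fractions with numerators and denominators written in unary.*

This is consistent with the FPTAS, because the minimum energy can be exponentially close to the budget. The next two results show that both the non-affinity and the fractional data are needed, unless $\mathrm P=\mathrm{NP}$.

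**Theorem 2.** *If $P$ is affine on $[0,s^*]$, and $s^*$ and $C/P(0)$ are rational, then an optimal schedule can be found in polynomial time, for arbitrary volumes.*

**Theorem 3.** *Suppose that all arrival times, deadlines and volumes are integers, and let $N$ be the total volume. Given $s^*$ and $C$, an optimal schedule can be found with $(N+T)^{O(1)}$ arithmetic operations, comparisons and evaluations of $P$. The bit complexity is also $(N+T)^{O(1)}$ if $C$ is a fixed rational and $P$ is a fixed polynomial, or a fixed piecewise linear function with finitely many pieces, with rational coefficients.*

Theorems 1 and 2 together classify all polynomial-time computable processors for which $s^*$ and $C/P(0)$ are rational.

Our reduction keeps the three levels of jobs from [1] and the idea, used in [8], of matching every gap to one supporting line. The use of prime denominators to obtain strong NP-hardness alongside an FPTAS is due to Wojtczak [9], who applied it to knapsack problems. What we add is a unit-job gadget, and a way of tuning it to exponential precision with small fractions. Theorem 2 is a short consequence of [2, 5, 7]. The dynamic program of Theorem 3 uses the decomposition by deadlines of Baptiste [4], applied to a normal form proved in Section 5.

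We reduce from the NP-hard *partition problem*. An instance $I_p$ consists of positive integers $a_1,\dots,a_n$ with even sum $2B$. It asks whether some $S\subseteq\{1,\dots,n\}$ has $\sum_{i\in S}a_i=B$.

## 2 The Reduction and Its Properties

We describe a unit job by its running time rather than its speed. Put
$$h(x)=xP(1/x),\qquad x^*=1/s^*,\qquad \beta=P(0).$$

**Lemma 1.** *The function $h$ is convex on $(0,\infty)$, its largest minimizer is $x^*$, and its slopes are at most $\beta$. It is affine on $[x^*,\infty)$ if and only if $P$ is affine on $[0,s^*]$. Processing unit volume in active time of total length $x$ costs at least $h(x)$, with equality at constant speed.*

*Proof.* The function $h$ is a perspective of $P$, so it is convex. It equals $P(s)/s$ at $x=1/s$, which identifies its minimizers. Its slopes are nondecreasing and $h(x)/x\to\beta$, so none exceeds $\beta$. The identity $P(s)=\beta+cs$ is equivalent to $h(x)=\beta x+c$. The last claim is Jensen's inequality. ∎

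Define the *price* $\pi(x)$ to be the right derivative of $h$ at $x$, except that $\pi(x^*)=0$. Then $\pi$ is nondecreasing, at most $\beta$, and positive on $(x^*,\infty)$. Moreover,
$$h(x')\ge h(x)+\pi(x)(x'-x)\qquad(x,x'>0).\tag{1}$$

Until the end of Section 3, let $(P,C)$ satisfy the hypothesis of Theorem 1. By Lemma 1, $\pi$ is not constant on $(x^*,\infty)$. Fix rationals $w,\xi,\xi',\kappa$ with
$$x^*<w<\xi<\xi',\qquad 0<\kappa\le\pi(\xi')-\pi(\xi).$$

**Lemma 2.** *It suffices to prove Theorem 1 when $C<h(w)-h(x^*)$.*

*Proof.* Choose an integer $m$ such that $C/m$ satisfies the inequality. Given an instance for $(P,C/m)$, multiply all times and the budget by $m$, and replace each job by $m$ unit jobs with the same window. These copies are equivalent to one job of volume $m$. Stretching a schedule by the factor $m$, at unchanged speeds, multiplies its active energy by $m$. The wake-up cost is also multiplied by $m$. Stretching is reversible, so the answer is unchanged. The three restrictions in Theorem 1 are preserved. ∎

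Assume this inequality from now on. Fix a rational $y>0$ with
$$\beta y\le C/2,\qquad 5y\le x^*,\qquad w+2y\le\xi .$$
Since $\beta(w-x^*)>C$, we also have $w>x^*+2y$. Let $b$ be the largest multiple of $y$ with $b+2y\le x^*$, so that $b\ge3y$. Let $\Lambda\ge1$ be an integer Lipschitz constant of $h$ on $[y,\infty)$. All these constants depend only on $P$ and $C$.

We first find a point at which $h$ bends by a known amount.

**Lemma 3.** *Let $R$ be a positive integer with $\delta=(\xi'-\xi)/(2^R-1)\le y$, and put $\gamma=\kappa\delta2^{-R-2}$. In time polynomial in $R$, we can find rationals $x_0\in[\xi,\xi']$ and $\lambda\in(0,\beta)$ such that*
$$g(x):=h(x)-h(x_0)-\lambda(x-x_0)\ge\gamma\quad\text{whenever }|x-x_0|\ge\delta .$$

*Proof.* For $-1\le k\le2^R-1$, let $\sigma_k\in(0,\beta]$ be the slope of the chord of $h$ over $[\xi+k\delta,\xi+(k+1)\delta]$. Then $\sigma_{-1}\le\pi(\xi)$ and $\sigma_{2^R-1}\ge\pi(\xi')$.

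Put $\eta=\kappa2^{-R-3}$. Whenever $\sigma_k$ is needed, compute a rational $\tilde\sigma_k$ within $\eta$ of it. The last and first approximations differ by at least $3\kappa/4$. Halve the range of indices $R$ times, always keeping a half over which $\tilde\sigma$ increases most. This gives an index $k\ge0$ with $\tilde\sigma_k-\tilde\sigma_{k-1}\ge6\eta$.

Take $x_0=\xi+k\delta$ and $\lambda=(\tilde\sigma_{k-1}+\tilde\sigma_k)/2$. Then $\sigma_{k-1}\le\lambda-2\eta$ and $\sigma_k\ge\lambda+2\eta$. Hence $0<\lambda<\beta$ and $g(x_0\pm\delta)\ge2\eta\delta=\gamma$. The claim follows because $g$ is convex and $g(x_0)=0$. ∎

Given $I_p$, take the least $R$ with $(n+1)B\delta\le y/4$, and apply Lemma 3. Define
$$\alpha_i=(n+1)\delta a_i,\qquad \tau=(n+1)\delta B,\qquad
\varepsilon=\min\Big\{\frac\delta2,\frac{\gamma}{8\Lambda(2n+1)}\Big\}.$$
Thus $\alpha_i\ge\delta$, $\sum_i\alpha_i=2\tau\le y/2$, and $\varepsilon\le y/16$.

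The ideal lengths of our construction are
$$D^\circ=x_0-\tau,\qquad X_i^\circ=x_0+\alpha_i-y,$$
together with the number $u_i^\circ>x^*$ defined by
$$h(x_0)+\lambda\alpha_i+h(u_i^\circ)=C+h(X_i^\circ)+h(x^*).\tag{2}$$
The right side of (2) will be the cost of sleeping in the $i$-th gap. The left side will be the cost of staying awake, measured along the line of slope $\lambda$.

**Lemma 4.** *Equation (2) has a unique solution $u_i^\circ>x^*$. It lies in $[x^*+y,w)$ and can be approximated in time polynomial in the input length and the number of bits required.*

*Proof.* We have $x^*<X_i^\circ<x_0$, so
$$0\le h(x_0)-h(X_i^\circ)+\lambda\alpha_i\le\beta(y-\alpha_i)+\beta\alpha_i\le C/2 .$$
Thus (2) prescribes a value in $[C/2,C]$ for $h(u_i^\circ)-h(x^*)$. Since $h$ increases strictly beyond $x^*$ and $C<h(w)-h(x^*)$, there is a unique solution, and it is below $w$. Also $\beta(u_i^\circ-x^*)\ge C/2\ge\beta y$. The slopes of $h$ beyond $x^*+y/2$ are bounded below by a positive constant, so bisection approximates the solution. ∎

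These lengths may be irrational. We approximate each by a sum of many small fractions. Let $q$ be the least integer with $y2^{-q}\le\varepsilon$, and let $p_1,\dots,p_q$ be the first $q$ primes. Put
$$\rho=\frac{y}{p_1+\dots+p_q},\qquad
U=\Big\{\frac{\rho c}{p_j}:1\le j\le q,\ 1\le c<p_j\Big\}.$$
Both $\rho$ and the sum of $U$ are at most $y/2$.

**Lemma 5.** *Let $X\in[y,\xi']$ be approximable in polynomial time. In polynomial time we can select a subset of $U$ and at most $X/\rho+1$ copies of $\rho$ whose total is within $\varepsilon$ of $X$.*

*Proof.* Let $\Pi=\prod_jp_j\ge2^q$. Find an integer $\nu$ with $\Pi X/\rho\le\nu\le\Pi X/\rho+2$. Choose $0\le c_j<p_j$ with $c_j\Pi/p_j\equiv\nu\pmod{p_j}$. By the Chinese remainder theorem,
$$\frac\nu\Pi=m+\sum_j\frac{c_j}{p_j}$$
for an integer $m$. Since $q\le X/\rho\le\nu/\Pi\le X/\rho+1$, we have $0\le m\le X/\rho+1$. Select $m$ copies of $\rho$ and the nonzero numbers $\rho c_j/p_j$. The error is at most $2\rho/\Pi\le\varepsilon$. ∎

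A list of numbers in $(0,y]$ defines a *comb*. This is a time interval with one cell of length $2b$ for each entry of the list. The cell for an entry $\ell$ consists of a *tooth* of length $b$, a *hole* of length $\ell$, and a tooth of length $b-\ell$. The *width* of the comb is the total length of its holes.

For each $i$, choose a multiple $z_i$ of $y$ with $y\le u_i^\circ-z_i\le3y$. It is positive by Lemma 4. Use Lemma 5 to build combs $K_0,K_i,K_i'$ whose widths $D,X_i,Z_i$ are within $\varepsilon$ of $D^\circ$, $X_i^\circ$, $u_i^\circ-z_i$, respectively. Put $u_i=z_i+Z_i$.

Two further combs will let us keep the denominator of the budget small. Form the list consisting of $U$ and $\lceil(w+b)/\rho\rceil$ copies of $\rho$. Its sum $M$ lies in $[w+b,w+b+y]$. Split this list between combs $K$ and $K'$ so that $K$ has width $f\in[w-y,w]$. The split is specified in Lemma 7. The width of $K'$ is then $M-f\in[b,b+2y]$.

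The scheduling instance $I_S$ places the following intervals consecutively, starting at time $0$:
$$K_0\ \big|\ K_1\;G_1\;K_1'\ \big|\ \cdots\ \big|\ K_n\;G_n\;K_n'\ \big|\ K\ \big|\ K'.$$
Here $G_i$ is a *gap* of length $y+z_i$. All jobs have volume $1$, and they form three levels.

- **Level 0.** The window of job $J$ is the whole horizon.
- **Level 1.** The window of $A_i$ is $K_i$ together with the first $y$ units of $G_i$. The window of $A_i'$ is the rest of $G_i$ together with $K_i'$. Jobs $F$ and $F'$ have windows $K$ and $K'$.
- **Level 2.** Every tooth is the window of one job.

Any two windows are nested or disjoint. Let $\Theta$ be the sum of $h(\text{length})$ over all teeth. It does not depend on the split between $K$ and $K'$. Put $\varphi(f)=h(f)+h(M-f)$.

For $S\subseteq\{1,\dots,n\}$, which will be the set of gaps without sleep, define
$$x_S=\frac{D+\sum_{i\in S}(X_i+y)}{|S|+1},$$
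$$V(S)=(|S|+1)h(x_S)+\sum_{i\in S}h(u_i)+\sum_{i\notin S}\big(C+h(X_i)+h(x^*)\big).$$
The number $x_S$ is within $\varepsilon$ of
$$x_S^\circ=x_0+\frac{\sum_{i\in S}\alpha_i-\tau}{|S|+1}.$$
In particular, $x_S\ge x_0-y/4-\varepsilon$. We also have $w+y-\varepsilon\le X_k\le x_0-y/2+\varepsilon$. Together with Lemma 4, these bounds give, for all $i$, $k$ and $S$,
$$b\le M-f\le x^*<\min\{u_i,f\}\le\max\{u_i,f\}<X_k<x_S.\tag{3}$$

**Lemma 6.** *Let $V_0=h(x_0)-\lambda\tau+\sum_i\big(C+h(X_i^\circ)+h(x^*)\big)$. If $\sum_{i\in S}a_i=B$, then $V(S)\le V_0+\gamma/8$. Otherwise $V(S)\ge V_0+7\gamma/8$.*

*Proof.* Replace $x_S,u_i,X_i$ in $V(S)$ by $x_S^\circ,u_i^\circ,X_i^\circ$. The value changes by at most $(2n+1)\Lambda\varepsilon\le\gamma/8$. By the definition of $g$,
$$(|S|+1)h(x_S^\circ)=h(x_0)-\lambda\tau+\sum_{i\in S}\big(h(x_0)+\lambda\alpha_i\big)+(|S|+1)g(x_S^\circ).$$
By (2), the new value is therefore $V_0+(|S|+1)g(x_S^\circ)$.

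If $\sum_{i\in S}a_i=B$, then $x_S^\circ=x_0$ and the last term vanishes. Otherwise $|\sum_{i\in S}\alpha_i-\tau|\ge(n+1)\delta$. Then $|x_S^\circ-x_0|\ge\delta$, and Lemma 3 gives $g(x_S^\circ)\ge\gamma$. ∎

**Lemma 7.** *There is an integer $Q$, depending only on $P$ and $C$, for which we can find in polynomial time a split with $f\in[w-y,w]$ and a multiple $E$ of $1/Q$ such that*
$$\gamma/4\le E-\big(\Theta+\varphi(f)+V_0\big)\le3\gamma/4 .$$

*Proof.* Consider $\psi(x)=\Theta+\varphi(x)+V_0+\gamma/2$ on $[w-y,w]$. On this interval $M-x\le x^*$, so $h(M-x)$ is nondecreasing in $x$. The slopes of $\psi$ thus lie between the positive constants $\pi(w-y)$ and $2\Lambda$.

Fix $Q$ with $\pi(w-y)\,y/2\ge3/Q$. The range of $\psi$ on $[w-3y/4,w-y/4]$ then has length at least $3/Q$. From approximations of its endpoints, find a multiple $E$ of $1/Q$ in this range. The solution $f^\circ$ of $\psi(f^\circ)=E$ can be approximated by bisection.

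Apply Lemma 5 to $f^\circ$. Our list contains all the selected entries, because $f^\circ/\rho+1\le(w+b)/\rho$. Give those entries to $K$ and the others to $K'$. Then $|f-f^\circ|\le\varepsilon$, so $f\in[w-y,w]$ and $|\psi(f)-E|\le2\Lambda\varepsilon\le\gamma/4$. ∎

**Lemma 8.** *The instance $I_S$ and the budget $E$ can be written in unary in time polynomial in the binary length of $I_p$.*

*Proof.* Both $R$ and $q$ are $O(\log(2nB))$, and $p_q$ is polynomial in $q$. Each comb has $O(\sum_jp_j)$ cells. Hence the number of jobs and the horizon are polynomially bounded.

Every window endpoint is a multiple of $y$, possibly plus the length of *one* hole. Its denominator is therefore $O(p_q\sum_jp_j)$, and its numerator is also polynomially bounded.

Finally, $E$ has constant denominator and is at most a constant times the number of jobs. This holds because all arguments of $h$ in $\Theta$, $\varphi$ and $V_0$ lie in $[y,\xi']$. ∎

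## 3 Proof of Strong NP-hardness

By Lemmas 2 and 8, the following equivalence proves Theorem 1.

**Theorem 4.** *The instance $I_p$ has a partition if and only if $I_S$ has a feasible schedule of energy at most $E$.*

*Proof.* For a set $S$, give each job $j$ a *target time* $\hat t_j$ as follows.

| Job | Target time |
|---|---|
| $J$ | $x_S$ |
| $A_i,\ A_i'$ for $i\in S$ | $x_S,\ u_i$ |
| $A_i,\ A_i'$ for $i\notin S$ | $X_i,\ x^*$ |
| $F,\ F'$ | $f,\ M-f$ |
| a level 2 job | the length of its tooth |

By definition,
$$\sum_jh(\hat t_j)+C(n-|S|)=\Theta+\varphi(f)+V(S).\tag{4}$$

$(\Rightarrow)$ Let $\sum_{i\in S}a_i=B$. We run every job at constant speed for exactly its target time. Level 2 jobs fill their teeth, and $F,F'$ fill the holes of their combs.

For $i\notin S$, job $A_i$ fills the holes of $K_i$. Job $A_i'$ uses the holes of $K_i'$ and the last $x^*-Z_i$ units of $G_i$. This fits in its window because $Z_i\le3y+\varepsilon<x^*<z_i+Z_i$. The processor sleeps through the rest of $G_i$.

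For $i\in S$, job $A_i'$ uses all $u_i$ units of its window outside the teeth. Job $A_i$ uses $x_S$ of its $X_i+y$ such units. This is possible because $x_S^\circ=x_0$, and so
$$X_i+y\ge x_0+\delta-\varepsilon\ge x_0+\varepsilon\ge x_S .$$
Job $J$ uses the remainders of these windows and the holes of $K_0$. Its total time is $D+\sum_{i\in S}(X_i+y-x_S)=x_S$.

The schedule has no active idle time and has $n-|S|$ sleep intervals. Its energy is given by (4), which is less than $E$ by Lemmas 6 and 7.

$(\Leftarrow)$ Take any feasible schedule, and let $S$ be the set of indices $i$ for which it never sleeps in $G_i$. We show that its energy $\mathcal E$ is at least the value in (4).

Assign all active idle time to $J$, and let $t_j>0$ be the total time assigned to job $j$. Put $\pi_j=\pi(\hat t_j)$. With $I$ ranging over the sleep intervals, Lemma 1 and (1) give
$$\mathcal E\ge\sum_jh(\hat t_j)+\sum_j\pi_j(t_j-\hat t_j)+\sum_IC.\tag{5}$$

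Let $\mu(t)$ be $\pi_j$ for the job $j$ with the innermost window containing $t$. By (3), every job available at $t$ has price at least $\mu(t)$. Hence
$$\sum_j\pi_jt_j\ge\int_0^T\mu-\sum_I\int_I\mu.\tag{6}$$

The jobs $J,A_i,A_i'$ are innermost for total times $D$, $X_i+y$, $u_i$, respectively. Every other job is innermost for exactly its target time. Using the definition of $x_S$ and $\pi(x^*)=0$, we obtain
$$\sum_j\pi_j\hat t_j=\int_0^T\mu-\sum_{i\notin S}y\,\pi(X_i).\tag{7}$$
Combining (4)–(7),
$$\mathcal E-\big(\Theta+\varphi(f)+V(S)\big)\ge\sum_I\Big(C-\int_I\mu\Big)-\sum_{i\notin S}\big(C-y\,\pi(X_i)\big).\tag{8}$$

A sleep interval cannot contain a whole tooth, since that tooth's job must be processed. It therefore meets at most one hole or gap. Also, $\mu\le0$ on the teeth.

**Case 1: $I$ meets no gap.** A hole has length at most $y$, so $\int_I\mu\le\beta y<C$.

**Case 2: $I$ meets $G_i$.** Then $i\notin S$. The function $\mu$ equals $\pi(X_i)>0$ on the first $y$ units of $G_i$, and zero on the rest. Hence $\int_I\mu\le y\,\pi(X_i)<C$.

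Every term in the first sum of (8) is thus positive. Each $i\notin S$ has its own sleep interval, which contributes at least $C-y\,\pi(X_i)$. The right side of (8) is therefore nonnegative.

If $I_p$ has no partition, Lemmas 6 and 7 now give
$$\mathcal E\ge\Theta+\varphi(f)+V_0+7\gamma/8>E.\qquad\blacksquare$$

The schedule in the forward direction uses no speed above $1/(b-y)<1/(x^*-4y)$. Since $y$ may be chosen arbitrarily small, Theorem 1 also holds under any fixed speed limit greater than $s^*$.

## 4 Proof for the Affine Case

We use two known results. The YDS algorithm [10] computes, in polynomial time and without reference to $P$, an optimal schedule for a processor that cannot sleep. Call a job *fast* if YDS runs it at speed at least $s^*$.

**Lemma 9** ([2, Lemma 1 of the arXiv version], extending [7]). *For nondecreasing convex $P$, some optimal schedule runs the fast jobs exactly as YDS does, and all other jobs at speeds at most $s^*$.*

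**Lemma 10** ([5]). *Consider a fixed-speed processor with unit active power, and let the wake-up cost, arrival times, deadlines and processing times be integers. Among preemptive schedules that switch only at integer times, one of minimum energy can be found in polynomial time. Energy is counted from the start of the first job to the end of the last.*

*Proof of Theorem 2.* Let $P(s)=\beta+cs$ on $[0,s^*]$. Adding a multiple of $s$ to $P$ preserves $s^*$ and changes the energy of all feasible schedules equally. We may therefore assume $c\ge0$, so that Lemma 9 applies.

Let $Y$ be the set of times at which YDS runs fast jobs. For schedules of the form in Lemma 9, the energy is a constant plus
$$\beta\cdot(\text{active time})+C\cdot(\text{number of sleep intervals}).$$
This is unchanged if we run each remaining job at speed exactly $s^*$ and idle during the time saved.

We thus have a fixed-speed problem with wake-up cost $C/\beta$. A job that is not fast has processing time $v_j/s^*$, and each maximal interval of $Y$ becomes a job that fills its window. Add two more such jobs, on $[-1,0)$ and $[T,T+1)$, so that both ends of the horizon are charged. Shift and scale time to make all data, including the wake-up cost, nonnegative integers.

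To apply Lemma 10, we must check that switching only at integer times loses nothing. Given any feasible schedule, let $a(t)$ be its active time before $t$. Choose $\theta$ uniformly in $[0,1)$, and make the slot $[t,t+1)$ active exactly when
$$\lfloor a(t+1)+\theta\rfloor>\lfloor a(t)+\theta\rfloor .$$
An interval $[t,t')$ with integer endpoints receives at least $\lfloor a(t')-a(t)\rfloor$ active slots. This is enough for the jobs whose windows it contains, so Hall's theorem gives a feasible assignment.

Each slot receives a state that occurred in it originally, so the number of sleep intervals does not increase. The expected active time is unchanged. Some $\theta$ therefore gives a schedule of no greater energy. ∎

## 5 Proof for Integer Instances

Here $P$ need not satisfy the hypothesis of either Theorem 1 or Theorem 2. Split each job into unit jobs with the same window, and number these $1,\dots,N$ by nondecreasing deadline. Define
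$$\mathcal X=\{x^*\}\cup\{L/W: L,W\in\mathbb Z,\ 1\le L\le T,\ 1\le W\le N\},$$
$$\Gamma=[0,T]\cap\{a+kx: x\in\mathcal X,\ a,k\in\mathbb Z,\ |a|,|k|\le(N+T)^2\}.$$
The size of $\Gamma$ is polynomial in $N+T$.

Call a feasible schedule *canonical* if each job runs at constant speed in a sequence of nonempty intervals, called *pieces*, such that:

1. All endpoints of pieces lie in $\Gamma$. For each job and each $i$, so does the total length of its first $i$ pieces.
2. Whenever job $k$ runs, every job $j<k$ that has arrived is already complete.

**Lemma 11.** *For every feasible schedule there is a canonical schedule of no greater energy.*

*Proof.* Divide the horizon into unit slots. Call a slot *used* if work is done in it, and leave the other slots unchanged. In a used slot without sleep, assign any idle time to a job that runs there.

In a used slot with sleep, turn idle time into sleep. Place all work first if the slot originally began in the active state, and last otherwise. The new sequence of states is a subsequence of the old one, so the number of sleep intervals does not increase. This remains true if the working time in such a slot is changed to any value in $[0,1]$.

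For each used slot $t$ in the window of job $j$, let $x_{jt}\ge0$ be the time given to $j$ in $t$. Put $x_j=\sum_tx_{jt}$. Let $x_{\min}>0$ be the minimum of $x^*$ and the initial values $x_j$. Consider the polytope given by $x_{jt}\ge0$, $x_j\ge x_{\min}$, and
$$\sum_jx_{jt}=1\ \text{ for used slots without sleep},\qquad
\sum_jx_{jt}\le1\ \text{ for the other used slots}.$$
Let $E_0$ be the energy that the original schedule spends on wake-ups and in unused slots. Every point of the polytope gives a schedule of energy at most $E_0+\sum_jh(x_j)$. At the initial point, this bound is at most the original energy, by Lemma 1.

Choose a point minimizing $\sum_jh(x_j)$. Subject to this, minimize $\sum_j(x_j-x^*)^2$. Subject to both, maximize $(x_{jt})$ lexicographically, ordering the coordinates first by $t$ and then by $j$. Form the bipartite graph that joins $j$ to $t$ when $x_{jt}>0$. Call a slot *full* if $\sum_jx_{jt}=1$. The chosen point has four properties.

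(a) *Jobs sharing a slot have equal $x_j$.* Otherwise, move a little time in that slot from the job with larger $x_j$ to the other. The first objective does not increase, and the second decreases.

(b) *A job adjacent to a non-full slot has $x_j=x^*$.* Otherwise, change its time in that slot slightly to move $x_j$ towards $x^*$. This gives the same contradiction.

(c) *There is no cycle, and no path between two non-full slots.* Along either, we could alternately add and subtract a small amount, with either sign, without changing any $x_j$. One sign gives a lexicographically larger point.

(d) *There are no $j<k$ and $r_j\le t<t'$ with $x_{kt}>0$ and $x_{jt'}>0$.* Since $d_j\le d_k$, the two jobs could exchange a little time between these slots. This increases $x_{jt}$, the first coordinate affected.

Run the jobs of each slot in order of index, with one piece per edge. Condition 2 follows from (d).

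By (a) and (c), each component containing a job is a tree with at most one non-full slot, and its jobs have a common time $x$. If it has a non-full slot, then $x=x^*$ by (b). Otherwise $x$ is its number of slots divided by its number of jobs. In both cases $x\in\mathcal X$.

Deleting an edge of the tree leaves a side in which all slots are full. If that side has $a$ slots and $k$ jobs, the value of the edge is $|a-kx|$, where $a\le T$ and $k\le N$. An endpoint of a piece is a slot boundary plus or minus at most $N$ edge values from one tree. A partial length of a job is a sum of at most $T$ such values. This proves condition 1. ∎

*Proof of Theorem 3.* For $u\le v$ in $\Gamma$ and $0\le k\le N$, we compute a value $H_k(u,v)$. It accounts for completing, within $[u,v)$, the jobs $j\le k$ that arrive in that interval. Put
$$H_0(u,v)=\min\{\beta(v-u),C\}.$$
If $r_k\notin[u,v)$, put $H_k(u,v)=H_{k-1}(u,v)$. Otherwise, put
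$$H_k(u,v)=\min\Big\{h\Big(\sum_{i=1}^m(e_i-c_i)\Big)+\sum_{i=0}^mH_{k-1}(e_i,c_{i+1})\Big\}.\tag{9}$$
The minimum is over $m\ge1$ and points
$$u=e_0\le c_1<e_1\le\dots\le c_m<e_m\le c_{m+1}=v$$
of $\Gamma$. We require that each piece $[c_i,e_i)$ lies in the window of $k$ and contains no arrival of a job $j<k$. We also require that all partial sums of the piece lengths lie in $\Gamma$. An empty minimum is $\infty$.

By induction, a finite value $H_k(u,v)$ yields a schedule of the stated jobs with at most that energy. Indeed, each such job $j<k$ arrives in one of the intervals $[e_i,c_{i+1})$ and is completed there. Job $k$ runs at constant speed in the chosen pieces.

Conversely, take a canonical schedule. Delete the pieces of all jobs with index above $k$, and call the remaining intervals *$k$-intervals*. We include empty intervals between adjacent pieces and at the ends of the horizon. By condition 2, every job $j\le k$ arrives in a $k$-interval and is completed within it.

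We claim that the schedule spends at least $H_k(u,v)$ on each $k$-interval $[u,v)$. A $0$-interval is either idle throughout or contains a sleep interval, which proves the claim for $k=0$. If $r_k\notin[u,v)$, then $[u,v)$ is also a $(k-1)$-interval. Otherwise, the pieces of $k$ are admissible in (9) and divide $[u,v)$ into $(k-1)$-intervals. The claim follows by induction. With Lemma 11, it shows that $H_N(0,T)$ is the minimum energy.

The minimum in (9) is a shortest path in an acyclic graph on pairs $(e,\ell)\in\Gamma^2$. Here $e$ is the end of the last chosen piece and $\ell$ is the length chosen so far. The path starts at $(u,0)$. Choosing an admissible piece $[c,e')$ with $e\le c<e'\le v$ leads to $(e',\ell+e'-c)$, at cost $H_{k-1}(e,c)$. Stopping at a node with $\ell>0$ costs $h(\ell)+H_{k-1}(e,v)$. The whole table, and an optimal schedule, are thus found with $(N+T)^{O(1)}$ operations.

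For the power functions in the last sentence of Theorem 3, $s^*$ is algebraic and all numbers lie in the fixed number field $\mathbb Q(s^*)$. Each finite table entry or path length is a sum of polynomially many values of $h$ and $H_0$ at points of $\Gamma$. It therefore has polynomial bit length, and exact arithmetic and comparison take polynomial time. ∎
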